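# Retrieval at Positive Temperature in Dilute Hopfield Networks without Expansion

Claude

*Autonomous unpublished manuscript*

We study the stochastic Hopfield dynamics on a network of $N$ neurons whose in-degrees are at least $d$ and whose in- and out-degrees are at most $Kd$. The wiring is otherwise arbitrary: it need not be random, symmetric, expanding, or connected. We prove that at any fixed, sufficiently low positive temperature, such a network retrieves each of $\alpha d$ random patterns from a noisy cue that has positive local overlap with it and is independent of the other patterns. Here $\alpha>0$ does not depend on $N$, $d$, or the wiring. Retrieval takes a bounded time, and after a time $O(\ln N)$ the system is in a metastable state that does not depend on the cue. For parallel updating we need $d\ge C\ln N$, and the memory lasts for a time $e^{cd}$. For sequential updating we need $d\ge C(\ln N)^2$, and it lasts for a time $e^{c\sqrt d}$. On regular networks the result holds at every positive temperature below one, and this threshold is sharp at small load.

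**KEY WORDS:** Hopfield model; dilution; retrieval dynamics; metastability; storage capacity.

## 1. INTRODUCTION

An autoassociative memory is a dynamical system. Started from a corrupted version of a stored pattern, it should move to that pattern and stay there. It is an old suggestion that the number of patterns which can be handled in this way is proportional to the number of synapses per neuron [12, 17]. We ask whether this holds for the Hopfield model [9] regardless of how the synapses are arranged.

One rigorous approach goes through the energy landscape. Newman [16] showed that on the complete graph $\alpha N$ patterns are surrounded by extensive energy barriers. Bovier and Gayrard [4] proved the same for $\alpha pN$ patterns on a random graph with edge probability $p\ge c[(\ln N)/N]^{1/2}$, and Löwe and Vermet [13] reached $p$ of order $(\ln N)/N$. On the complete graph, the equilibrium retrieval states are understood at small load at all temperatures below one [5, 18].

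The dynamics has been treated for special architectures. Derrida, Gardner, and Zippelius [6] solved it for strongly diluted asymmetric random networks. At zero temperature, Komlós and Paturi [10] bounded the error correction on regular graphs in terms of their eigenvalues. Löwe and Vermet [14] proved exact recall of about $d/\ln N$ patterns on nearly regular graphs of degree $d$ whose largest eigenvalue exceeds all others in modulus by a factor of order $\ln N$.

These arguments use a random or well-expanding network. Networks with local connections, such as rings, lattices, or weakly linked modules, need not have extensive barriers at all. An asymmetric network has in general no energy function; the symmetrized Hamiltonian of ref. 4, Section 5, does not govern its dynamics. We will show that at positive temperature neither expansion nor symmetry is needed. In particular we construct, in metastable form, the states that motivate ref. 4: one stationary state of the Markovian evolution for each pattern.

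Let us fix the notation. A *$(d,K)$-network* on $N\ge2$ neurons is a deterministic $N\times N$ matrix $M$ with entries in $[0,1]$ such that, for all $i$ and $j$,

$$d\le d_i\equiv\sum_k M_{ik}\le Kd,\qquad \sum_k M_{kj}\le Kd .\tag{1.1}$$

The patterns $\xi^1,\dots,\xi^m\in\{-1,1\}^N$ are independent and uniform, with law $\mathbb P_\xi$. We write $\xi_j=(\xi_j^1,\dots,\xi_j^m)$ and set

$$J_{ij}=\frac{M_{ij}}d\,\xi_i\cdot\xi_j .\tag{1.2}$$

When neuron $i$ is updated in the configuration $\sigma$, it takes a random value in $\{-1,1\}$ with mean $\tanh(\beta(J\sigma)_i)$. We consider two dynamics, and write $\mathbb P$ for their law given the patterns.

* In the *parallel* (Little) dynamics, all neurons are updated independently at each integer time. We then put $d_*=d$.
* In the *sequential* (Glauber) dynamics, each neuron is updated at the rings of its own Poisson clock of rate one. We then put $d_*=\sqrt d$.

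Let $p_{ij}=M_{ij}/d_i$ for $1\le i\le N$, and let $p_{0j}=1/N$. The vectors

$$q_i(\sigma)=\sum_j p_{ij}\sigma_j\xi_j\in\mathbb R^m\tag{1.3}$$

give the overlaps of $\sigma$ with the patterns, in the whole network if $i=0$ and among the inputs of neuron $i$ otherwise.

A *$\theta$-cue* is a deterministic $\zeta\in\{-1,1\}^N$ with $\sum_jp_{ij}\zeta_j\ge\theta$ for $1\le i\le N$. The corrupted pattern is the componentwise product $\zeta\xi^\mu$. Independent errors of any rate below $(1-\theta)/2$ produce a $\theta$-cue with high probability if $d/\ln N$ is large.

Finally, for $\beta>1$ let $b(\beta)$ be the positive solution of $b=\tanh\beta b$.

**Theorem 1.** Let $\theta,\varepsilon>0$, and let $K\ge1$ and $1<\beta<\infty$ satisfy

$$K\beta\,[1-b(\beta)^2]<1 .\tag{1.4}$$

There exist $\alpha,c,C>0$, depending only on $K,\beta,\theta,\varepsilon$, such that the following holds for either dynamics. Let $M$ be any $(d,K)$-network with $d_*\ge C\ln N$, and let $m\le\alpha d$. Then there are probability measures $\pi^1,\dots,\pi^m$ on $\{-1,1\}^N$, depending on the patterns but not on the cue, with this property. For each $\theta$-cue $\zeta$, with $\mathbb P_\xi$-probability at least $1-e^{-cd_*}$, the dynamics started in $\zeta\xi^\mu$ satisfies, for every $\mu$:

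(i) With $\mathbb P$-probability at least $1-e^{-cd_*}$, for all times $C\le t\le e^{cd_*}$ and all $0\le i\le N$,

$$b(\beta)-\varepsilon\le q_i^\mu(\sigma(t))\le b(K\beta)+\varepsilon,\qquad \sum_{\nu\ne\mu}q_i^\nu(\sigma(t))^2\le\varepsilon^2 .\tag{1.5}$$

(ii) For all $t\le e^{cd_*}$,

$$\|\mathbb P[\sigma(t)\in\cdot\,]-\pi^\mu\|_{\rm TV}\le CN^2e^{-ct}+e^{-cd_*}.\tag{1.6}$$

**Remark.** For any $K$, condition (1.4) holds for all large $\beta$. Since $b(\beta)\to1$ as $\beta\to\infty$, the fraction of errors can be made as small as desired. For regular networks ($K=1$), condition (1.4) holds for every $\beta>1$, and the overlap is $b(\beta)$ up to $\varepsilon$ on all of them.

**Remark.** If $p\ge C(\ln N)/N$ with $C$ large, the random network of ref. 4, symmetric or not, is with high probability a $(d,K)$-network with $d/(pN)$ and $K$ close to one. So is any pattern-independent lesion of it that leaves each neuron a fixed fraction of its inputs, with a smaller $d$ and a larger $K$.

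**Remark.** For parallel updating, the order of the exponent in the lifetime $e^{cd}$ is optimal. In a disjoint union of cliques of size $d$, a given clique jumps in one step to any prescribed state with probability at least $\exp\{-(\ln2+2\beta\|J\|)d\}$, and we will see that $\|J\|$ is bounded.

Theorem 2 below gives two converses. If $K\beta<1$ and the load is small, every initial condition is forgotten in a time $O(\ln N)$. If $m/d$ is large, no unweighted network without loops can hold a pattern accurately.

The difficulty in Theorem 1 is that the absolute values in a row of $J$ sum to about $\sqrt m$. A small fraction of well-placed errors can thus reverse the field at any given neuron, and Dobrushin-type couplings are of no use. We must show that the dynamics does not arrange its errors in this way around any neuron, even after interacting with the same couplings for a very long time.

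We first split the thermal noise into two parts. One part is used to modify the dynamics outside a convex set of fields, in such a way that the modified chain contracts Euclidean gradients. The contraction then lets us delete a small block of neurons at a cost that is uniform in time. This makes the fields in the block nearly independent, and shows that the modification is very unlikely ever to act.

Several ideas are borrowed. Spectral conditions replace Dobrushin's condition for reversible high-temperature Ising models in refs. 2 and 8. The passage from contraction to concentration is standard; see ref. 7. Deleting neurons is the cavity method [18], and leave-one-out arguments keep deterministic iterations in a region of contraction in ref. 15. The moment comparison of Section 3 adapts the one of Bandeira and van Handel [1] for matrices with independent entries.

Section 2 proves Theorem 1, given some bounds on $J$ (Proposition 6) that are established in Section 3. Section 4 contains the converses, and Section 5 discusses extensions and limitations.

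## 2. PROOF OF THEOREM 1

We treat both dynamics through the *$\tau$-dynamics*, $0<\tau\le1$, in which each neuron is updated independently with probability $\tau$ at each step. Given $\sigma$, the new spins are independent with means

$$(1-\tau)\sigma+\tau\tanh(\beta J\sigma),$$

where scalar functions act componentwise. Until the end of the proof $t$ counts steps. We put $d_*=d$ if $\tau=1$, and $d_*=\sqrt d$ otherwise.

Fix a pattern, say $\mu=1$. Replacing $\sigma_j$ by $\xi_j^1\sigma_j$ and $\xi_j$ by $\xi^1_j\xi_j$ preserves the overlaps and conjugates $J$ by a diagonal matrix of signs. We may therefore assume that $\xi^1\equiv1$ and $\sigma(0)=\zeta$, the other patterns being independent and uniform.

We write $P=M/d$, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $I_S$ for the projection onto the coordinates in $S$.

Let $\rho>0$ be small, and put

$$\alpha=\rho^2,\qquad n=\lceil\rho d\rceil .$$

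In this section $C$ and $c$ may depend on $K,\beta,\theta,\varepsilon$, but not on $\rho,\tau,d,N$, or $M$. We take $\rho$ small in terms of these constants, and then $d_*/\ln N$ large in terms of $\rho$. In particular $m\le n\le2\rho d$.

For $0\le i\le N$, the vector $(np_{ij})_j$ lies in the polytope $\{u\in[0,1]^N:\sum_ju_j=n\}$. By Carathéodory's theorem it is a convex combination of at most $N$ indicators of sets of size $n$. Fix such decompositions, and call the sets that occur *blocks*. There are at most $N(N+1)$ blocks, and they cover all neurons. For a block $U$ put

$$|x|_U=\Big(\frac1n\sum_{j\in U}x_j^2\Big)^{1/2},\qquad q_U(x)=\frac1n\sum_{j\in U}x_j\xi_j .$$

Each linear map $q_i$ is a convex combination of the maps $q_U$.

Given $0<\delta<1/2$, call a set $S$ *sparse* if $|S\cap U|\le\delta n$ for every block $U$. We will use the following conditions, in which $C_0$ depends only on $K$.

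(C1) $|q_U(x)|\le(1+C_0\sqrt\rho)\,|x|_U$ for all blocks $U$ and all $x\in\mathbb R^N$.

(C2) $\|J\|\le K+C_0\sqrt\rho$.

(C3) $\|I_UJ\|\le C_0\sqrt\rho$ and $\|JI_U\|\le C_0\sqrt\rho$ for all blocks $U$.

(C4) $\|JI_S\|\le C_0(\delta^{1/3}+\sqrt\rho)$ for all sparse $S$.

They are unaffected by the change of signs made above. By convexity, (C1) implies

$$|q_i(x)|^2\le(1+C_0\sqrt\rho)^2\sum_jp_{ij}x_j^2\le C|x|^2/d .\tag{2.1}$$

Our first step is to split the thermal noise. Let $\omega$ be the probability density proportional to $\exp(-2|x|-x^2/2)$. For $\eta>0$, let $z\in\mathbb R^N$ have independent components such that $z_j/\eta$ has density $\omega$.

**Lemma 1.** Let $\beta>0$. For all small $\eta$ there is a smooth $\psi:\mathbb R\to(-1,1)$ with

$$\mathbb E\,\psi(u+z_1)=\tanh\beta u,\qquad 0\le\psi'\le5\beta(1-|\psi|),\tag{2.2}$$

and $\psi'(u)\to\beta(1-\tanh^2\beta u)$ uniformly as $\eta\to0$. Moreover:

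(a) If $|v|\le\eta$, the density of the law of $z+v$ with respect to that of $z$ has second moment at most $\exp(C|v|^2/\eta^2)$.

(b) If $g$ is 1-Lipschitz, then $\ln\mathbb E\,e^{u[g(z)-\mathbb Eg(z)]}\le u^2\eta^2/2$ for all real $u$.

*Proof.* In the sense of distributions,

$$\omega-\omega''=a\delta_0-r,\qquad a=4\omega(0),\qquad r(x)=[(2+|x|)^2-2]\,\omega(x)\ge0 .$$

Integration gives $\int r=a-1$. Hence $\nu=\sum_{j\ge0}a^{-j-1}r^{*j}$ is a probability measure, and $(\omega-\omega'')*\nu=\delta_0$. Taking Fourier transforms, we find $\omega*\nu=\frac12e^{-|x|}$.

Write $T=\tanh\beta u$ and set

$$\varphi=T-\eta^2T''=T+2\beta^2\eta^2\,T(1-T^2),\qquad \psi(u)=\int\varphi(u+\eta x)\,\nu(dx).$$

Convolution with $(2\eta)^{-1}e^{-|x|/\eta}$ inverts $1-\eta^2\partial_u^2$, which gives the identity in (2.2).

If $2\beta^2\eta^2\le1/4$, then $0\le\varphi'\le\frac54\beta(1-T^2)$ and $1\pm\varphi\ge\frac12(1\pm T)$. Thus $0\le\varphi'\le5\beta(1\pm\varphi)$, and averaging over $\nu$ preserves these inequalities. The convergence of $\psi'$ follows from that of $\varphi'$ and the uniform continuity of $T'$.

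For $|s|\le1$ we have $|\ln[\omega(x-s)/\omega(x)]|\le|s|(3+|x|)$. Since $\omega$ has Gaussian tails, this density ratio has variance at most $Cs^2$. Taking the product over the coordinates gives (a).

Finally, $z$ has a density $e^{-V}$ with $V(x)-|x|^2/(2\eta^2)$ convex. Statement (b) is the Bakry–Émery and Herbst bound for such measures [11, Section 5.1]. ∎

We now fix the parameters other than $\rho$. Write $b=b(\beta)$. By (1.4) we can choose $0<\gamma\le\min(\varepsilon/2,b/3)$ and $\lambda<1/K$ such that $\beta(1-\tanh^2\beta u)<\lambda$ for $u\ge b-2\gamma$. Next choose $\delta$ so that

$$2\kappa\equiv1-K\lambda-2\beta C_0\delta^{1/3}>0 .$$

Then choose $\eta\le\gamma\sqrt\delta/4$ so small that

$$\psi'\le2\beta\ \text{ on }\mathbb R,\qquad \psi'\le\lambda\ \text{ on }[b-2\gamma,\infty).\tag{2.3}$$

We will compare the dynamics with the mean-field flow of a network that stores a single pattern:

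$$x(0)=\zeta,\qquad h(t)=Px(t),\qquad x(t+1)=(1-\tau)x(t)+\tau\tanh(\beta h(t)).\tag{2.4}$$

There is a constant $t_0$ such that

$$b-\gamma\le x_j(t)\le b(K\beta)+\gamma\quad\text{and}\quad h_j(t)\ge b-\gamma\qquad\text{if }\tau t\ge t_0 .\tag{2.5}$$

Indeed, the map $u\mapsto(1-\tau)u+\tau\tanh\beta u$ is increasing, and $\min_{i\ge1}\sum_jp_{ij}x_j(t)$ dominates its orbit started at $\min(\theta,b)$. This orbit gains at least $c\tau$ per step until it passes $b-\gamma/2$. From then on $x_j(t+1)\ge(1-\tau)x_j(t)+\tau(b-\gamma/2)$, which gives the lower bounds. For the upper bound, $\max_jx_j(t)$ is dominated by the orbit of $u\mapsto(1-\tau)u+\tau\tanh K\beta u$ started at $1$.

Define the closed convex set

$$\mathcal C=\big\{y\in\mathbb R^N:\ |(b-\gamma-y)_+|_U\le\gamma\sqrt\delta\ \text{ for all blocks }U\big\}.$$

If $y\in\mathcal C$, the set $\{j:y_j<b-2\gamma\}$ is sparse. Let $\Pi_t$ be the identity if $\tau t<t_0$, and the Euclidean projection onto $\mathcal C$ otherwise. In both cases $\Pi_t$ is 1-Lipschitz.

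The *modified chain* with matrix $A$ starts at $\zeta$. At step $t$ it forms $y(t)=A\sigma(t)+z(t)$, with a fresh copy $z(t)$ of $z$. It then draws the spins of $\sigma(t+1)$ independently with means

$$(1-\tau)\sigma(t)+\tau\psi(\Pi_ty(t)).\tag{2.6}$$

If $A=J$ and $\Pi_t$ is omitted, this is exactly the $\tau$-dynamics, by (2.2). The two can thus be coupled to agree until $\Pi_ty(t)\ne y(t)$ for the first time.

From now on $\sigma(t)$ denotes the modified chain with $A=J$. For a block $U$, we denote by $\sigma^U(t)$ the one with $A=J^U\equiv I_{U^c}JI_{U^c}$. Their means are $X(t)$ and $X^U(t)$. Note that $X^U(t)$ does not depend on $(\xi_j)_{j\in U}$.

For $f:\{-1,1\}^N\to\mathbb R$ let $\partial_kf=\frac12(f|_{\sigma_k=1}-f|_{\sigma_k=-1})$, and let $\|\partial f\|=\max_\sigma|\partial f(\sigma)|$.

**Lemma 2.** Assume (C1)–(C4). For any of these chains and $s\le t$, let $F_s$ be the conditional expectation of $f$ at step $t$, as a function of the state at step $s$. Then

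$$\|\partial F_s\|\le Ce^{-\kappa\tau(t-s)}\|\partial f\| .\tag{2.7}$$

*Proof.* Let $\mathcal W$ be the set of vectors equal to $2\beta$ on some sparse set and to $\lambda$ elsewhere. Define

$$[f]=\max_\sigma\max_{w\in\mathcal W}\Big(\sum_kw_k^2\,\partial_kf(\sigma)^2\Big)^{1/2},$$

so that $\lambda\|\partial f\|\le[f]\le2\beta\|\partial f\|$. Let $A_k$ denote the $k$th column of $A$. Conditions (C2)–(C4) give

$$\|A\operatorname{diag}(w)\|\le1-2\kappa+C\sqrt\rho\quad(w\in\mathcal W),\qquad |A_k|\le C\sqrt\rho .\tag{2.8}$$

Let $\mathcal T$ be the transition operator of a step in which $\Pi=\Pi_t$ is the projection. We claim that

$$[\mathcal Tf]\le(1-\kappa\tau)[f].\tag{2.9}$$

Write $\mathbb E_x$ for the product measure with means $x\in[-1,1]^N$. The function $\tilde f(x)=\mathbb E_xf$ is multilinear, with gradient $\mathbb E_x\partial f$. Put

$$g_\sigma(y)=\tilde f\big((1-\tau)\sigma+\tau\psi(\Pi y)\big),\qquad\text{so that}\qquad\mathcal Tf(\sigma)=\mathbb E\,g_\sigma(A\sigma+z).$$

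For $y\in\mathcal C$, (2.3) shows that $\psi'(y)\le w$ componentwise for some $w\in\mathcal W$. Since $\mathcal C$ is convex, $g_\sigma$ is $\tau[f]$-Lipschitz on $\mathcal C$, and hence on $\mathbb R^N$.

Fix $\sigma$, and let $\sigma^k$ be $\sigma$ with spin $k$ reversed. Then $|\partial_k\mathcal Tf(\sigma)|\le R_k+R_k'$, where

$$R_k=\tfrac12\big|\mathbb E[g_\sigma(A\sigma^k+z)-g_\sigma(A\sigma+z)]\big|,\qquad R_k'=\tfrac12\big|\mathbb E\,(g_{\sigma^k}-g_\sigma)(A\sigma^k+z)\big| .$$

To bound $R_k$, integrate the gradient of $y\mapsto\mathbb Eg_\sigma(y+z)$ along the segment from $A\sigma$ to $A\sigma^k$. Its length is $2|A_k|\le\eta$. By Lemma 1(a) and the Cauchy–Schwarz inequality,

$$R_k^2\le e^{C\rho}\,\mathbb E\big(A_k\cdot\nabla g_\sigma(A\sigma+z)\big)^2 .$$

The gradient is now evaluated at the same point for every $k$. Summing and using (2.8), we obtain

$$\Big(\sum_kw_k^2R_k^2\Big)^{1/2}\le(1-2\kappa+C\sqrt\rho)\,\tau[f].\tag{2.10}$$

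To bound $R'_k$, fix $z$. Let $y=\Pi(A\sigma+z)$ and $y'=\Pi(A\sigma^k+z)$, and put

$$x=(1-\tau)\sigma+\tau\psi(y),\qquad x'=(1-\tau)\sigma+\tau\psi(y').$$

By multilinearity,

$$\tfrac12\big|(g_{\sigma^k}-g_\sigma)(A\sigma^k+z)\big|=(1-\tau)\,|\mathbb E_{x'}\partial_kf| .$$

Under $\mathbb E_x$, spin $i$ differs from $\sigma_i$ with probability $\tau[1-\sigma_i\psi(y_i)]/2$. The density of $\mathbb E_{x'}$ with respect to $\mathbb E_x$ therefore has second moment at most

$$\prod_i\Big(1+\tau\,\frac{[\psi(y_i')-\psi(y_i)]^2}{1-\psi(y_i)^2}\Big)\le e^{C\tau|y-y'|^2}\le e^{C\tau\rho}.$$

Here we used the differential inequality in (2.2) and $|y-y'|\le2|A_k|\le1$. It follows that $(\mathbb E_{x'}\partial_kf)^2\le e^{C\tau\rho}\,\mathbb E_x(\partial_kf)^2$. Since $x$ does not depend on $k$, we can average over $z$ and sum to get

$$\Big(\sum_kw_k^2R_k'^2\Big)^{1/2}\le(1-\tau)e^{C\tau\rho}[f].\tag{2.11}$$

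The sum of (2.10) and (2.11) is at most $(1-2\kappa\tau+C\tau\sqrt\rho)[f]$. This proves (2.9) for small $\rho$.

In a step without projection, $g_\sigma$ is $(2\beta/\lambda)\tau[f]$-Lipschitz, and the same argument gives $[\mathcal Tf]\le(1+C\tau)[f]$. There are at most $t_0/\tau+1$ such steps, so together they cost a constant factor. ∎

**Lemma 3.** Assume (C1)–(C4). For every $t$ and every matrix $B$ with at most $n$ rows,

$$\mathbb E|B(\sigma(t)-X(t))|^2\le Cn\|B\|^2,\qquad \mathbb P\big[|B(\sigma(t)-X(t))|>C\sqrt n\,\|B\|\big]\le Ce^{-c\rho d_*}.\tag{2.12}$$

The same bounds hold for $\sigma^U(t)-X^U(t)$. Moreover,

$$|X(t)-X^U(t)|\le C\max_{s\le t}\mathbb E|(J-J^U)\sigma^U(s)| .\tag{2.13}$$

*Proof.* Suppose $Y$ takes two values at distance $\Delta$, one of them with probability at most $\tau$. If $\operatorname{Var}_r$ denotes the variance under the tilt $e^{rY}$, then

$$\frac{\operatorname{Ent}(e^Y)}{\mathbb Ee^Y}=\int_0^1r\operatorname{Var}_r(Y)\,dr\le\Delta^2\min(1,\tau e^{\Delta}).$$

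Let $\|\partial F\|\le\ell$. We apply the tensorization of entropy and Herbst's argument [3, Chapters 4 and 6] to the product measure (2.6). They show that the centered logarithmic Laplace transform of $F$ at $u$ is at most $Cu^2\ell^2$ for all $u$, and at most $C\tau u^2\ell^2$ if $|u|\ell\le1$. The mean of $F$ under (2.6) is a $C\tau\ell$-Lipschitz function of $y(t)$. By Lemma 1(b), both bounds therefore hold for a full step of the chain.

Now let $\|\partial f\|\le2$, and apply this to the increments of the martingale $F_s(\sigma(s))$. By (2.7) we have $\sum_s\|\partial F_s\|^2\le C/\tau$, so

$$\ln\mathbb E\,e^{u[f(\sigma(t))-\mathbb Ef(\sigma(t))]}\le\begin{cases}Cu^2&\text{if }|u|\le c,\\ Cu^2/\tau&\text{for all }u.\end{cases}$$

Thus $f(\sigma(t))$ has variance at most $C$, and it exceeds its mean by $\sqrt n$ with probability at most

$$C\exp\{-c\max(\sqrt n,\tau n)\}\le Ce^{-c\rho d_*}.\tag{2.14}$$

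The variance bound for linear $f$ gives the first part of (2.12). For the second part let $\|B\|=1$, and take

$$f(\sigma)=G\big(B(\sigma-X(t))\big),\qquad G(y)=(n+|y|^2)^{1/2}.$$

The gradient of $G$ has norm at most $1$, and its Hessian has norm at most $n^{-1/2}$. Hence $|\partial_kf|\le|B_k\cdot\nabla G|+|B_k|^2/\sqrt n$. Since $\sum_k|B_k|^4\le n$, we get $\|\partial f\|\le2$. As $\mathbb Ef(\sigma(t))\le C\sqrt n$, the claim follows from (2.14). The proof for $\sigma^U$ is the same.

For (2.13) let $f(\sigma)=v\cdot\sigma$ with $|v|=1$, and let $F_s$ refer to the chain with matrix $J$. If $\mathcal T_s$ and $\mathcal T_s^U$ are the transition operators of the two chains, then

$$v\cdot(X^U(t)-X(t))=\sum_{s<t}\mathbb E\big[(\mathcal T_s^U-\mathcal T_s)F_{s+1}(\sigma^U(s))\big].$$

By the Lipschitz property just used, the $s$th term is at most $C\tau\|\partial F_{s+1}\|\,\mathbb E|(J-J^U)\sigma^U(s)|$. Summation with (2.7) gives (2.13). ∎

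We can now use the independence of $X^U$ from the patterns in $U$. Let $e_1$ be the first unit vector of $\mathbb R^m$. For $i\in U$ define

$$v_i=\frac{d_i}d\,q_i\big(I_{U^c}X^U(t)\big)-h_i(t)e_1,\qquad Y_i=\xi_i\cdot v_i,\qquad\bar v=\max_{i\in U}|v_i| .$$

Since $\xi_i^1=1$, we have

$$\big(JI_{U^c}X^U(t)\big)_i=h_i(t)+Y_i .\tag{2.15}$$

Put $\bar x_i(t)=\sum_jp_{ij}x_j(t)$. Let $\lambda_t=\beta$ if $\tau t<t_0$, and $\lambda_t=\lambda$ otherwise.

**Lemma 4.** For given $t$ and $U$, with $\mathbb P_\xi$-probability at least $1-(N+3)e^{-\rho^3d/8}$,

$$|Y|_U\le4\bar v,\tag{2.16}$$

$$\big|\tanh(\beta(h(t)+Y))-\tanh(\beta h(t))\big|_U\le\lambda_t\bar v+\beta^2\bar v^2+\sqrt\rho,\tag{2.17}$$

$$|q_i(x(t))-\bar x_i(t)e_1|\le2\rho\qquad(0\le i\le N).\tag{2.18}$$

*Proof.* A linear combination $Z$ of independent signs with variance at most $s^2$ satisfies $\mathbb E\exp(Z^2/4s^2)\le\sqrt2$ and $\mathbb EZ^4\le3s^4$.

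Condition on $(\xi_j)_{j\notin U}$, which fixes the $v_i$. The $Y_i$ are then independent, and $|Y_i|$ has the law of $|Z|$ for such a $Z$ with variance $|v_i|^2$. By Markov's inequality, (2.16) fails with probability at most $2^{n/2}e^{-4n}$.

By Taylor's formula and (2.5), the $i$th component on the left of (2.17) is at most $\lambda_t|Y_i|+\beta^2Y_i^2/2$ in modulus. Its square lies in $[0,4]$ and has mean at most $(\lambda_t\bar v+\beta^2\bar v^2)^2$. By Hoeffding's inequality, (2.17) fails with probability at most $e^{-n\rho^2/8}$.

Finally, $x(t)$ is deterministic. The last $m-1$ components of $q_i(x(t))$ are thus independent combinations of signs with variance at most $1/d$. For each $i$, (2.18) fails with probability at most $2^{m/2}e^{-\rho^2d}\le e^{-\rho^2d/2}$. ∎

**Proposition 5.** Assume (C1)–(C4), and assume (2.16)–(2.18) for all blocks and all $t\le T$. Then for each $t\le T$, with $\mathbb P$-probability at least $1-CN^2e^{-c\rho d_*}$,

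$$\Pi_ty(t)=y(t)\qquad\text{and}\qquad\max_{0\le i\le N}|q_i(\sigma(t))-\bar x_i(t)e_1|\le C\sqrt\rho .\tag{2.19}$$

*Proof.* We first bound the effect of deleting a block. Write $J-J^U=JI_U+I_UJI_{U^c}$. By (2.1) we always have $\bar v\le C$. Hence (C3), (2.12), (2.15), and (2.16) give $\mathbb E|(J-J^U)\sigma^U(s)|\le C\sqrt n$ for $s\le T$. By (2.13),

$$|X(t)-I_{U^c}X^U(t)|\le C\sqrt n\qquad(t\le T).\tag{2.20}$$

Define

$$a(t)=\max_U|q_U(X(t)-x(t))| .$$

By convexity and (2.18),

$$|q_i(X(t))-\bar x_i(t)e_1|\le a(t)+2\rho .\tag{2.21}$$

Since $h_i=(d_i/d)\bar x_i$, the bounds (2.1), (2.20), and (2.21) yield

$$\bar v\le Ka(t)+C\sqrt\rho .\tag{2.22}$$

Next apply $I_UJ$, whose norm is at most $C\sqrt\rho$, to $\sigma(t)-I_{U^c}X^U(t)$. By (2.12), (2.15), and (2.20),

$$|J\sigma(t)-h(t)-Y|_U\le C\sqrt\rho,\tag{2.23}$$

both in $\mathbb P$-expectation and with probability at least $1-Ce^{-c\rho d_*}$.

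We show by induction that $a(t)\le\rho^{1/4}$, starting from $a(0)=0$. Suppose this holds up to step $t$. By Lemma 1(b), $|z(t)|_U\le2\eta$ with probability at least $1-e^{-n/2}$. Together with (2.16), (2.22), and (2.23), this shows that outside an event of probability $CN^2e^{-c\rho d_*}$,

$$|y(t)-h(t)|_U\le2\eta+C\rho^{1/4}\le\gamma\sqrt\delta\qquad\text{for all }U .$$

If $\tau t\ge t_0$, this and (2.5) imply $y(t)\in\mathcal C$. So in all cases $\Pi_ty(t)=y(t)$ outside that event, whose probability we may take to be less than $\rho$.

Taking expectations in (2.6) and using (2.2), we find

$$X(t+1)=(1-\tau)X(t)+\tau\,\mathbb E\tanh(\beta J\sigma(t))+\tau r,\qquad\max_j|r_j|\le2\rho .$$

By (2.17), (2.22), (2.23), and the induction hypothesis,

$$\big|\mathbb E\tanh(\beta J\sigma(t))-\tanh(\beta h(t))\big|_U\le K\lambda_t\,a(t)+C\sqrt\rho .$$

Subtract (2.4), apply $q_U$, and use (C1). This gives

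$$a(t+1)\le(1-\tau+\tau K\lambda_t)\,a(t)+C\tau\sqrt\rho .\tag{2.24}$$

The coefficient of $a(t)$ is at most $1+C\tau$ while $\tau t<t_0$. Afterwards it equals $1-(1-K\lambda)\tau$, where $K\lambda<1$. Iterating (2.24) therefore gives $a(t+1)\le C\sqrt\rho$, with $C$ independent of $t$ and $\tau$. For small $\rho$ this closes the induction.

We have proved the first assertion in (2.19), and also $a(t)\le C\sqrt\rho$. The second assertion follows from (2.21) and from (2.12) with $B=q_i$, which has $m\le n$ rows and norm at most $C/\sqrt d$. ∎

It remains to know that our conditions are typical. The following result is proved in the next section.

**Proposition 6.** There is a constant $C_0=C_0(K)$ with the following property. If $0<\delta,\rho<1/2$, $m\le\rho^2d$, and $\rho^2d\ge C_0\ln N$, then (C1)–(C4) hold with $\mathbb P_\xi$-probability at least $1-e^{-\rho^2d/2}$.

*Proof of Theorem 1.* Fix $\rho$ so small that the preceding arguments apply and the error in (2.19) is at most $\varepsilon/2$. If $c_1>0$ is small and $d_*/\ln N$ is large, the exceptional probabilities in Lemma 4 and Propositions 5 and 6 are at most $e^{-7c_1d_*}$, even after summation over the blocks and the $m\le N$ patterns. The choice of $c_1$ does not depend on $\tau$.

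Take $T=e^{5c_1d_*}$. Outside a set of patterns of probability $2e^{-2c_1d_*}$, the following holds for every $\mu$ with $\mathbb P$-probability at least $1-2e^{-2c_1d_*}$: up to step $T$, the $\tau$-dynamics agrees with the modified chain and satisfies (2.19). By (2.5), it then satisfies (1.5) whenever $t_0/\tau\le t\le T$.

Let $\pi^\mu$ be a stationary law of the operator $\mathcal T$ in (2.9), transformed back to the original spins. This operator does not involve $\zeta$. An indicator function $f$ has $\|\partial f\|\le\sqrt N$, and the oscillation of any $F$ is at most $2N\|\partial F\|$. Hence (2.9) shows that the law of the modified chain at step $t$ is within total variation distance

$$CN^2e^{-\kappa\tau t}\tag{2.25}$$

of $\pi^\mu$. For $\tau=1$ this proves the theorem for the parallel dynamics.

For the sequential dynamics take $\tau=e^{-3c_1d_*}$. Cut time into windows of length $-\ln(1-\tau)\in[\tau,2\tau]$, so that each clock rings in a given window with probability $\tau$. At most $2e^{4c_1d_*}\le T$ windows cover the interval $[0,e^{c_1d_*}]$. The probability that one of them contains two rings is at most $8N^2e^{-2c_1d_*}$.

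If no window does, the process observed at the ends of the windows agrees with a $\tau$-dynamics driven by the same clocks. At any other time it equals one of the two neighboring observed states. At a given time, it differs from the preceding one with probability at most $2N\tau$. Statements (i) and (ii) follow after adjusting $c$ and $C$. ∎

## 3. BOUNDS ON THE NORMS OF $J$

We use one standard estimate [19, Theorem 4.6.1]. If $\Xi$ is an $r\times s$ matrix of independent signs, then for all $u\ge0$,

$$\mathbb P_\xi\Big[\|\Xi^{\mathsf T}\Xi-rI\|>C\big(\sqrt{r(s+u)}+s+u\big)\Big]\le2e^{-u}.\tag{3.1}$$

Consequently the $L^k$ norm of $\|\Xi^{\mathsf T}\Xi-rI\|$ is at most $C(\sqrt{r(s+k)}+s+k)$. In this section constants depend only on $K$.

Write $J=\sum_\mu G_\mu$, where $(G_\mu)_{ij}=P_{ij}\xi_i^\mu\xi_j^\mu$. The next lemma compares an arbitrary network with a single fully connected one of size about $Kd$.

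**Lemma 7.** Let $P$ have entries in $[0,1/d]$, with row and column sums at most $K$. Let $E$ be either $\sum_{\mu,\nu}G_\mu^{\mathsf T}G_\nu$ or $\sum_{\mu\ne\nu}G_\mu^{\mathsf T}G_\nu$. For even $k$, let $E_0$ be the same expression for $R=\lceil Kd\rceil+2k$ neurons and the matrix $P_0$ with all entries equal to $1/d$. Then

$$\mathbb E_\xi\|E\|^k\le N\,\mathbb E_\xi\|E_0\|^k .\tag{3.2}$$

If $P$ has zero diagonal, the diagonal of $P_0$ may be set to zero as well.

*Proof.* Expand $\mathbb E_\xi\operatorname{tr}E^k$ as a sum over closed sequences $i_0,i_1,\dots,i_{2k}=i_0$ of neurons. Each sequence contributes a weight times a coefficient. The weight is a product of $2k$ entries of $P$ or $P^{\mathsf T}$. The coefficient is a sum, over pattern indices, of expectations of products of signs. It is nonnegative, and it depends only on the *shape* of the sequence, that is, on which of its terms coincide.

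Fix a shape with $v\le2k$ distinct neurons, and sum the weights of the sequences of this shape. There are $N$ choices of $i_0$. Each of the $v-1$ steps to a new neuron contributes at most $K$ on summation, and every other step contributes at most $1/d$. The total is thus at most $N(Kd)^{v-1}d^{-2k}$.

For $P_0$ the total is

$$R(R-1)\cdots(R-v+1)\,d^{-2k}\ge R\,(Kd)^{v-1}d^{-2k}.$$

Hence $\mathbb E_\xi\operatorname{tr}E^k\le(N/R)\,\mathbb E_\xi\operatorname{tr}E_0^k$. This gives (3.2), since both matrices are symmetric.

If $P$ has zero diagonal, only shapes without immediate repetitions contribute, and for these the diagonal of $P_0$ plays no role. ∎

*Proof of Proposition 6.* Take $E=\sum_{\mu\ne\nu}G_\mu^{\mathsf T}G_\nu$, and let $k$ be the least even integer not smaller than $\rho^2d$. If $\Xi$ is the $R\times m$ matrix of patterns, then

$$E_0=d^{-2}\,\Xi\,(\Xi^{\mathsf T}\Xi-RI)\,\Xi^{\mathsf T}.$$

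So $\|E_0\|\le Z(R+Z)/d^2$, where $Z=\|\Xi^{\mathsf T}\Xi-RI\|$ has $L^{2k}$ norm at most $C\rho d$. By Lemma 7 and Markov's inequality, $\|E\|\le C\rho$ with probability at least $1-Ne^{-k}$. Since $J^{\mathsf T}J=\sum_\mu G_\mu^{\mathsf T}G_\mu+E$, we then have, for all $x$,

$$|Jx|^2\le\sum_i\Big|\sum_jP_{ij}x_j\xi_j\Big|^2+C\rho|x|^2 .\tag{3.3}$$

The same argument applies to $J^{\mathsf T}$, with $P^{\mathsf T}$ in place of $P$.

For a set $V$ of neurons, let $\Xi_V$ be the matrix with rows $\xi_j$, $j\in V$. Apply (3.1) to each block $U$ with $u=\rho^2d$. Apply it also, with $u=\rho^2d+\delta n\ln(e/\delta)$, to each of the at most $(e/\delta)^{\delta n}$ subsets $V\subset U$ of size at most $\delta n$. Outside an event of probability $4N(N+1)e^{-\rho^2d}$, all these sets satisfy

$$\|\Xi_U\|\le(1+C\sqrt\rho)\sqrt n,\qquad\|\Xi_V\|\le C(\delta^{1/3}+\sqrt\rho)\sqrt n .\tag{3.4}$$

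Thus $|q_U(x)|\le\Lambda|x|_U$, where $\Lambda=1+C\sqrt\rho$ for general $x$, and $\Lambda=C(\delta^{1/3}+\sqrt\rho)$ if $x$ has sparse support. The first case is (C1). In both cases convexity gives

$$\sum_i\Big|\sum_jP_{ij}x_j\xi_j\Big|^2=\sum_{i\ge1}\Big(\frac{d_i}d\Big)^2|q_i(x)|^2\le K\Lambda^2\sum_{i,j}P_{ij}x_j^2\le K^2\Lambda^2|x|^2 .$$

With (3.3), this proves (C2) and (C4).

If $x$ is supported in a block $U$, then instead

$$\sum_i\Big|\sum_jP_{ij}x_j\xi_j\Big|^2\le\|\Xi_U\|^2\sum_{i,j}P_{ij}^2x_j^2\le Cn\,\frac Kd\,|x|^2\le C\rho|x|^2 .$$

The same holds for $P^{\mathsf T}$, and (C3) follows. For $C_0$ large, the exceptional probabilities add up to at most $e^{-\rho^2d/2}$. ∎

## 4. HIGH TEMPERATURE AND HIGH LOAD

We now show that some restriction on the temperature, and some restriction on $m/d$, are both necessary.

**Theorem 2.** (i) Let $K\beta<1$. There are $\alpha,c,C>0$, depending only on $K$ and $\beta$, such that the following holds for every $(d,K)$-network with $d\ge C\ln N$ and $m\le\alpha d$. With $\mathbb P_\xi$-probability at least $1-e^{-cd}$, for either dynamics and any two initial configurations, the laws at any time $t$ are within total variation distance $CN^2e^{-ct}$.

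(ii) There is a $\delta_0=\delta_0(K)>0$ with the following property. Let $M$ be a $(d,K)$-network with entries in $\{0,1\}$ and zero diagonal, let $d\ge\ln N$, and let $m\ge625K^2d$. Fix $\mu$. With $\mathbb P_\xi$-probability tending to one as $N\to\infty$, every $\sigma$ within Hamming distance $\delta_0N$ of $\xi^\mu$ satisfies $\xi_i^\mu(J\sigma)_i<0$ for at least $N/3$ neurons $i$.

**Remark.** Theorem 1 and part (i) show that on regular networks of sufficient degree, the transition between retrieval and rapid forgetting occurs at $\beta=1$ in the limit of small load. In part (ii), each of the $N/3$ neurons takes the wrong value with probability greater than $1/2$ if it is updated, at any temperature.

*Proof.* (i) Choose $\lambda\in(\beta,1/K)$, and choose $\eta$ so small that $\psi'\le\lambda$ everywhere. In the proof of Lemma 2, replace $\mathcal C$ by $\mathbb R^N$ and $\mathcal W$ by the single vector $(\lambda,\dots,\lambda)$, and put $2\kappa=1-K\lambda$. On the event of Proposition 6, (2.9) then holds for the $\tau$-dynamics itself, for every $\tau$. As in (2.25), the laws after $t$ steps differ by at most $CN^2e^{-\kappa\tau t}$. Take $\tau=1$ for the parallel dynamics, and let $\tau\to0$ for the sequential one.

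(ii) Put $a=m/d$. Apply Lemma 7 to $E=J^{\mathsf T}J$, with zero diagonals and $k=2\lceil d\rceil$. The comparison matrix is $E_0=d^{-2}(\Xi\Xi^{\mathsf T}-mI)^2$. By (3.1) and Markov's inequality, $\|J\|^2\le Ca$ with probability at least $1-Ne^{-2d}$.

As before, assume $\xi^\mu\equiv1$. Then $(J\mathbf 1)_i=d_i/d+s_iZ_i$, where

$$s_i=\frac{\sqrt{(m-1)d_i}}d\ge\sqrt{a/2},\qquad Z_i=\frac1{\sqrt{m-1}}\sum_{\nu\ne\mu}\frac{\xi_i^\nu}{\sqrt{d_i}}\sum_jM_{ij}\xi_j^\nu .$$

The terms of the sum over $\nu$ are independent and centered, with variance one and fourth moment at most three. For $i\ne j$, the covariance of $Z_i$ and $Z_j$ lies in $[0,1/d]$. By the central limit theorem, $(Z_i,Z_j)$ converges, uniformly in $i\ne j$, to a pair of independent standard Gaussian variables.

A standard Gaussian variable is below $-1/5$ with probability greater than $0.42$. By Chebyshev's inequality, with probability tending to one, at least $2N/5$ neurons have $Z_i\le-1/5$. Since $K\le\sqrt a/25$, these neurons satisfy $(J\mathbf 1)_i\le-\sqrt a/10$.

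If $\sigma$ has at most $\delta_0N$ errors, then $|J\sigma-J\mathbf 1|^2\le4Ca\delta_0N$. So at most $400C\delta_0N$ of these neurons have $(J\sigma)_i\ge0$. It suffices to choose $\delta_0$ with $400C\delta_0\le1/15$. ∎

## 5. GENERALIZATIONS

The proof describes the approach to the pattern as well as the final state. By (2.19), from the first step on, all local overlaps of the $\tau$-dynamics follow the one-pattern flow (2.4) up to an error $C\alpha^{1/4}$. The assumption on the cue was used only to obtain (2.5). Theorem 1 therefore holds for any deterministic cue whose flow satisfies (2.5), with constants that also depend on $t_0$.

Partially parallel updating is covered too. For fixed $\tau\in(0,1]$, the left side of (2.14) is at most $Ce^{-c\tau\rho d}$. Hence Theorem 1 holds for the $\tau$-dynamics with $d_*=d$ and constants depending on $\tau$. The smaller scale $\sqrt d$ for sequential updating comes only from (2.14). We expect that it can be replaced by $d$, but we have not proved this.

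Two restrictions are essential to the method. First, the cue must not depend on the other patterns, since Lemma 4 rests on this independence. Second, the temperature must be positive, since Lemma 2 uses thermal noise, and our value of $\alpha$ tends to zero as $\beta\to\infty$. We do not know whether the noiseless dynamics retrieves and retains a number of patterns proportional to $d$ on every $(d,K)$-network.
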